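# A Sharp Threshold for Neural Collapse in Wide Bayesian Networks with Bottlenecks

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinitely wide Bayesian neural network with a few finite "bottleneck" layers is a deep Gaussian process. Its hidden features depend on the data, but little is known about which features the exact posterior selects. We study this question for classification with a Gaussian likelihood, on arbitrary distinct inputs, as the noise level $\sigma$ tends to zero. Every architecture has a critical class size $n_*$. A class with at least $n_*$ examples collapses to one point in the last bottleneck, while a smaller class does not collapse at all. For ReLU networks with bottleneck widths $H_1,\dots,H_B$ and $L$ outputs, $n_*$ is finite if and only if $H_l<(3/2)^{B+1-l}L$ for some $l$. The base $3/2$ becomes $5/2$ for ELU, and for smooth nonlinearities $n_*$ is always finite. For nonlinearities with a kink and large classes, we find the layer at which collapse begins, the exact order of within-class distances in every bottleneck, and the exact power of $\sigma$ at which the marginal likelihood diverges. For a single ReLU bottleneck we compute $n_*$ in closed form.

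## 1. Introduction

When all of its hidden layers grow, a Bayesian neural network becomes a neural network Gaussian process (NNGP) (Neal, 1996; Lee et al., 2018; Matthews et al., 2018). The limit is tractable, but its features no longer respond to the labels. Agrawal, Papamarkou and Hinkle (2020) proved that holding some layers at finite width gives a composition of NNGPs, which they call a bottleneck NNGP. They motivated bottlenecks in part as a means of compression. In experiments that treat classification as regression and tune the noise variance, they found that the marginal likelihood prefers a finite bottleneck.

Their theorems describe the prior, and they found the case of several bottlenecks analytically out of reach. Three questions about the posterior remain. Does Bayesian inference use a bottleneck to compress the data? If there are several bottlenecks, which one does the compressing? How much marginal likelihood is gained?

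We answer these questions in the limit of small noise. The compression that occurs is the within-class variability collapse of Papyan et al. (2020), the central part of "neural collapse": all training examples of a class receive the same feature vector. It comes from the Occam factor of the posterior, and no optimizer is involved.

Whether a class collapses depends only on its size, the bottleneck widths, the number of outputs and the smoothness of the nonlinearity. The inputs, the variance hyperparameters and the number of infinitely wide layers between bottlenecks play no role. Each additional ReLU bottleneck multiplies the critical width of all earlier ones by $3/2$. For example, with ten outputs, four bottlenecks of width $64$ never collapse a class, whereas five collapse every class with at least $1531$ examples. For large classes, collapse begins at the layer that minimizes $(3/2)^lH_l$, which need not be the narrowest.

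## 2. Preliminaries

We first review the related work and then fix the model.

### 2.1 Features in deep Gaussian processes

Compositions of Gaussian processes were proposed as deep Gaussian processes (DGPs) by Damianou and Lawrence (2013). Aitchison (2020) and Pleiss and Cunningham (2021) explain how large width removes their ability to learn features. Yang et al. (2023) obtain a variational description of the learned kernels when the widths and the number of outputs diverge together. Hanin and Zlokapa (2023) solve noiseless inference exactly for deep linear networks.

Closest in mechanism are van Amersfoort et al. (2021) and Ober et al. (2021). They observe that *optimizing* the features fed to a Gaussian process can inflate its marginal likelihood by making the kernel matrix nearly singular. In a DGP the features are integrated out. The gain in likelihood then competes with the small prior volume of nearly singular configurations, and our theorems decide this competition. The resulting power law is analogous to those of singular learning theory (Watanabe, 2009).

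### 2.2 Neural collapse

Collapse has been observed in intermediate layers as well as in the last one (Rangamani et al., 2023; He and Su, 2023), and compression often starts at a definite depth (Masarczyk et al., 2023). Much of the theory treats features as free variables in a regularized loss (Mixon et al., 2020; Súkeník et al., 2023). Jacot et al. (2024) prove collapse under end-to-end training with weight decay for networks that end in at least two linear layers. Kothapalli and Tirer (2025) show the limitations of data-independent kernels as models of collapse. Gawade et al. (2026) derive a depth-width law for the maximum a posteriori kernels of deep linear networks with an exchangeable input kernel. We know of no earlier necessary and sufficient condition for collapse in the exact posterior of a nonlinear DGP.

### 2.3 Local times

Our problem reduces to the moments of the occupation measure of a DGP. For a single Gaussian field from $\mathbb R^H$ to $\mathbb R^L$ of Hölder index $\alpha<1$, the condition $H>\alpha L$ and the method of local nondeterminism are classical (Berman, 1973; Pitt, 1978; Geman and Horowitz, 1980). We use that method. Our fields are differentiable and composed, so their high moments are governed by rare points at which several successive components are flat. For smooth kernels we borrow the use of Kergin interpolation from Gass and Stecconi (2023).

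### 2.4 The bottleneck NNGP and its posterior

Fix $B\ge1$ bottlenecks of widths $H_1,\dots,H_B$. Let $H_0$ be the input dimension and $H_{B+1}=L$ the output dimension. The *components* are independent processes $F_l:\mathbb R^{H_l}\to\mathbb R^{H_{l+1}}$ for $0\le l\le B$. The coordinates of $F_l$ are IID centered Gaussian processes with kernel $K_l=K^{(D_l+1)}$. Here $D_l\ge1$ is the number of infinitely wide hidden layers in the component, and

$$K^{(1)}(z,z')=v_b+v_w\,z\cdot z',\qquad K^{(\mu+1)}(z,z')=v_b+v_w\,\mathbb E_{g\sim\mathcal{GP}(0,K^{(\mu)})}\big[\phi(g(z))\phi(g(z'))\big],$$

with $v_b,v_w>0$. If $\phi$ is continuous and grows at most linearly, the main theorem of Agrawal et al. (2020) identifies $F_B\circ\dots\circ F_0$ as the wide limit of Gaussian networks with these bottlenecks. As in that theorem, no nonlinearity is applied to the bottlenecks themselves.

**Definition 1 (Regularity).** Let $k\ge1$ be an integer. The nonlinearity $\phi$ has *regularity* $\alpha=k+\frac12$ if it satisfies three conditions:

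- $\phi\in C^{k-1}(\mathbb R)$;
- off a finite set, $\phi$ is $C^{k+1}$ with polynomially bounded derivatives;
- $\phi^{(k)}$ has at least one jump.

It has regularity $\alpha=\infty$ if it is $C^\infty$, is not a polynomial, and each of its derivatives is polynomially bounded.

We assume that $\phi$ has some regularity $\alpha$. If some $D_l>1$, we also assume that $\phi$ is not even and that $\phi(t)\ge\phi(-t)$ for $t\ge0$. These assumptions cover ReLU, leaky ReLU and hard tanh ($\alpha=3/2$), the standard ELU ($\alpha=5/2$), and tanh, softplus, GELU and SiLU ($\alpha=\infty$).

The data are distinct inputs $x_1,\dots,x_N$ and arbitrary labels $y_1,\dots,y_N\in\mathbb R^L$. A *class* $c$ is the set of all examples with a given label, and $n_c$ is its size. The features are
$$z_i^1=F_0(x_i),\qquad z_i^{l+1}=F_l(z_i^l).$$
The likelihood is $y_i\sim\mathcal N(z_i^{B+1},\sigma^2I)$, independently over $i$. We write $\Pi_\sigma$ for the posterior and $p_\sigma$ for the marginal likelihood.

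All limits are as $\sigma\to0$ with the data and the architecture fixed. The symbol $\asymp$ denotes equality up to positive factors independent of $\sigma$. We write $X\asymp_\Pi r(\sigma)$ if for every $\varepsilon>0$ there is a $C$ such that $\Pi_\sigma(r/C\le X\le Cr)\ge1-\varepsilon$ for all small $\sigma$.

## 3. The bottleneck collapse theorem

### 3.1 Statement of main theorem

**Theorem 2 (Bottleneck collapse theorem).** *There is a number $n_*\in\{2,3,\dots\}\cup\{\infty\}$, depending only on $\alpha,H_1,\dots,H_B$ and $L$, such that the following hold for every dataset.*

*(a) If $n_c\ge n_*$, then $\max_{i,j\in c}|z_i^B-z_j^B|\to0$ in posterior probability.*

*(b) If $i\ne j$ lie in different classes, or in one class with $n_c<n_*$, then $|z_i^l-z_j^l|\asymp_\Pi1$ for all $1\le l\le B$.*

*(c) If every $n_c<n_*$, then $p_\sigma\asymp1$. Otherwise $p_\sigma\to\infty$.*

*(d) The number $n_*$ is finite if and only if*
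$$H_l<\alpha^{B+1-l}L\quad\text{for some }1\le l\le B. \tag{1}$$
*In particular, it is always finite when $\alpha=\infty$.*

Thus a class never splits into several clusters in the last bottleneck. Either all of its examples merge or no two do. The proof is in Appendices B and C, and uses the kernel estimates of Appendix A.

**Remark 3 (The evidence selects small noise).** Since $p_\sigma\le(2\pi\sigma^2)^{-NL/2}$, statement (c) shows that maximizing the marginal likelihood over $\sigma$ drives $\sigma$ to zero once a single class reaches size $n_*$. The marginal likelihood of an NNGP without bottlenecks stays bounded, because its kernel matrix is nonsingular (Lemma 13). The Bayes factor in favor of the bottlenecks therefore diverges.

**Remark 4 (Finite networks).** For $\phi$ of at most linear growth, Agrawal et al. (2020) show that finite components converge in distribution continuously in their inputs. The features of all bottlenecks therefore converge jointly. The likelihood is bounded and continuous, so the posteriors converge too. Our results thus apply to finite networks when the wide layers grow first and $\sigma$ then tends to zero.

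**Remark 5 (Held-out inputs).** Collapse is confined to the training set, in line with the experiments of Hui et al. (2022). Given the training features, those of a new input follow the conditional prior. By Lemma 13, a new feature that is bounded and separated from the training features has a bounded conditional density in the next layer. By Lemma 15 and induction over layers, it stays at a distance of order one from them.

### 3.2 The form of the threshold

Condition (1) has a simple informal explanation. Fitting each example separately costs prior probability $\sigma^L$ per example. Alternatively, a class can be placed in a ball of radius $r$ in bottleneck $l$, at a cost of $r^{H_l}$ per example. If the next component is flat at the center of the ball, it shrinks the ball to radius $r^\alpha$. Flatness is unlikely, but it is paid for only once per class. Using it in all remaining components, we need $r^{\alpha^{B+1-l}}=\sigma$. The cost per example is then $\sigma^{H_l/\alpha^{B+1-l}}$, which beats $\sigma^L$ exactly under (1). Most of the proof is devoted to showing that no other configuration does better.

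## 4. Width and depth determine the collapse

### 4.1 The onset and rate of collapse

Let $\alpha<\infty$ and $k=\lfloor\alpha\rfloor$. For $1\le l\le B+1$, put
$$a_l=\alpha^{-(B+1-l)},\qquad \kappa_l=a_lH_l,\qquad \kappa=\min_l\kappa_l,$$
and let $l_*$ be the *largest* index with $\kappa_{l_*}=\kappa$. Since $\kappa_{B+1}=L$, condition (1) is equivalent to $l_*\le B$, and also to $\kappa<L$. The price of flatness is
$$\tau_l=a_lH_{l+1}\sum_{\substack{\beta\in\mathbb N_0^{H_l}\\1\le|\beta|\le k}}(\alpha-|\beta|),\qquad \tau=\sum_{l=l_*}^B\tau_l .$$
For ReLU, $\tau_l=\frac12a_lH_lH_{l+1}$.

**Theorem 6 (Onset, rate and evidence).** *Suppose that $\alpha<\infty$ and that (1) holds. Then*
$$n_*\le2+\lfloor\tau/(L-\kappa)\rfloor .$$
*Moreover, there is an $n_0$, depending only on $\alpha,H_1,\dots,H_B$ and $L$, with the following properties.*

*(a) For any two examples $i\ne j$ in a class with $n_c\ge n_0$,*
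$$|z_i^l-z_j^l|\asymp_\Pi\begin{cases}1,&1\le l<l_*,\\ \sigma^{a_l},&l_*\le l\le B.\end{cases}$$

*(b) If every $n_c\ge n_0$, then*
$$p_\sigma\asymp\sigma^{-\lambda},\qquad\lambda=\sum_c\big[(n_c-1)(L-\kappa)-\tau\big].$$

Before layer $l_*$ no two examples merge, and from $l_*$ onward each bottleneck raises the size of the class to the power $\alpha$. There are no logarithmic corrections, even when several layers tie for the minimum $\kappa$.

Statement (b) ranks architectures. For large classes and small noise, the marginal likelihood prefers the smallest $\kappa$. For the five ReLU bottlenecks of the introduction, $\kappa=2048/243$ and $\tau=584320/243$, which gives $n_*\le1531$.

### 4.2 An exact formula for the critical class size

**Proposition 7 (One ReLU bottleneck).** *Let $B=1$, $\alpha=3/2$ and $\delta=H_1-L$. If $\delta\le0$, then $n_*=2$. If $\delta>0$, then*
$$n_*=1+\Big\lceil\min_{j\in\mathbb N,\ 2\delta<j\le L}\frac{j(j+\delta)}{j-2\delta}\Big\rceil,$$
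*where the minimum of the empty set is $\infty$.*

The proof is in Appendix D. The index $j$ counts the output directions in which the last component is flat. For ten outputs the formula gives:

| $H_1$ | $\le10$ | $11$ | $12$ | $13$ | $14$ | $\ge15$ |
|---|---|---|---|---|---|---|
| $n_*$ | $2$ | $11$ | $21$ | $34$ | $71$ | $\infty$ |

### 4.3 Other models

**Remark 8 (Other kernels).** For finite $\alpha$, the proofs use the kernels only through Lemmas 10 and 12, and they work for any non-integer $\alpha>1$. Both lemmas hold for a Matérn kernel of such smoothness $\alpha$, whose reproducing kernel Hilbert space is $W^{\alpha+H/2,2}(\mathbb R^H)\subset C^\alpha$. Theorems 2 and 6 therefore hold for Matérn DGPs. The choice $\phi=\cos+\sin$ with $D_l=1$ gives the RBF kernel plus a constant (Agrawal et al., 2020), and has $\alpha=\infty$.

**Remark 9 (Rectified bottlenecks).** Applying ReLU to a bottleneck itself creates atoms, and our theorems do not cover that variant. With one such bottleneck, a whole class is sent to the origin with positive probability while the other features remain distinct. Hence $p_\sigma$ is at least of order $\sigma^{-(n_c-1)L}$ at every finite width. In our model the features have a density, so the prior gives collapse probability zero.

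## 5. Conclusion

We have determined when the small-noise posterior of a bottleneck NNGP collapses a class. For nonlinearities with a kink and large classes, we have also determined where and how fast it does so, and how much marginal likelihood it gains. The nonlinearity enters only through its regularity.

Our results hold at fixed $N$, and we have not tracked how small $\sigma$ must be as $N$ grows. We have not described the geometry of the class centers, or the rates when $\alpha=\infty$ or $n_*\le n_c<n_0$. The proof of Proposition 7 suggests that in the last range classes can collapse at different rates in different directions.

## Appendix A. NNGP kernels on finitely many points

We show that on boundedly many points an NNGP kernel is equivalent to a Hölder norm, however close the points are. Related function-space descriptions for ReLU were given by Bietti and Bach (2021) and, through the Radon transform, by Ongie et al. (2020).

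Let $K$ be the kernel of a component on $\mathbb R^H$, let $F\sim\mathcal{GP}(0,K)$, and let $\mathbb B_R$ be the centered ball of radius $R\ge1$. In Appendices A and B, $X\lesssim X'$ means $X\le CR^pX'$, where $C$ and $p$ depend only on the model and the data. In these two appendices, $\alpha=\infty$ is to be read as $\alpha=N+\frac12$. We always write $k=\lfloor\alpha\rfloor$.

A *functional* $\nu$ is a finite linear combination of derivatives of order at most $k$ at points of $\mathbb B_R$. Put
$$\|\nu\|_K=\big(\operatorname{Var}\nu(F)\big)^{1/2},\qquad|\nu|_\alpha=\sup\{\nu(f):\|f\|_{C^\alpha(\mathbb R^H)}\le1\}.$$

**Lemma 10 (Smoothness).** *The process $F$ has a $C^k$ version, and $\|\nu\|_K\lesssim|\nu|_\alpha$. For smooth $\phi$ this holds with every half-integer $\alpha>1$.*

*Proof.* It suffices to write $K=\langle\Phi,\Phi\rangle$ for a Hilbert-valued map with $\|\Phi\|_{C^\alpha(\mathbb B_R)}\lesssim1$. Kolmogorov's criterion then gives the version. The inequality follows from $\|\nu\|_K=\sup_{|e|=1}\nu(\langle e,\Phi\rangle)$ after multiplying by a cutoff.

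Take $\Phi^{(1)}(z)=(\sqrt{v_b},\sqrt{v_w}z)$ and $\Phi^{(\mu+1)}=(\sqrt{v_b},\sqrt{v_w}\,\Psi\circ\Phi^{(\mu)})$. Here $\Psi(v)=\phi(Wv)\in L^2$ for an isonormal Gaussian process $W$. Since $\alpha>1$, compositions of $C^\alpha$ maps are $C^\alpha$. So we need only show that $\Psi$ is $C^\alpha$, with polynomial bounds, on the hyperplane of vectors with first coordinate $\sqrt{v_b}$.

The candidate derivatives are $D^j\Psi(v)[e_1,\dots,e_j]=\phi^{(j)}(Wv)\prod_iWe_i$ for $j\le k$. By integration along segments, they are the true derivatives provided they are continuous in operator norm. For $j<k$, Hölder's inequality shows that they are locally Lipschitz with polynomial bounds. The function $\phi^{(k)}$ is the sum of a function with polynomially bounded derivative, which is treated in the same way, and finitely many steps.

Consider a step at $t_0$, unit vectors $e_i$, and $\eta=|v-v'|\le\sqrt{v_b}/2$. Let $U=Wv/|v|$. Let $V$ be the norm of $W$ restricted to the orthogonal complement of $v$ in the span of $v,v',e_1,\dots,e_k$. Then $V$ is independent of $U$. If $t_0$ lies between $Wv$ and $Wv'$, then $\big||v|U-t_0\big|\le\eta(|U|+V)$. This forces $|U|\le C(1+V)$ and, given $V$, confines $U$ to an interval of length $C\eta(1+V)$. Hence
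$$\mathbb E\Big[1\{t_0\text{ lies between }Wv\text{ and }Wv'\}\prod_i(We_i)^2\Big]\le C\eta,$$
and $D^k\Psi$ is $\frac12$-Hölder. ∎

**Lemma 11 (Extra wide layers).** *For $\mu\ge2$ there is a smooth $a>0$ such that $a$ and $1/a$ have polynomially bounded derivatives of all orders and*
$$\|\nu\|_{K^{(\mu+1)}}\ge\sqrt{v_w}\,\|a\nu\|_{K^{(\mu)}},\qquad\text{where }(a\nu)(f)=\nu(af).$$

*Proof.* Let $g\sim\mathcal{GP}(0,K^{(\mu)})$ and $q=K^{(\mu)}(z,z)\ge v_b$. The orthogonal projection of $\phi(g(z))$ onto the closed linear span of $g$ is $a(z)g(z)$, where
$$a=q^{-1}\int_0^\infty t\,(\phi(t)-\phi(-t))\,\mathcal N(t;0,q)\,dt\ge cq^{-3/2}.$$
Projection commutes with $\nu$ and does not increase norms, which gives the inequality. Differentiating the Gaussian density shows, by induction on $\mu$, that $q$ and $a$ are smooth in $z$ with polynomially bounded derivatives. ∎

If $\chi$ is a cutoff equal to one near $\mathbb B_R$, then $\nu(f)=(a\nu)(\chi f/a)$. Multiplication by $\chi/a$ has norm $\lesssim1$ on Hölder and Sobolev spaces. It therefore suffices to prove the next two lower bounds on $\|\nu\|_K$ for one hidden layer. In that case
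$$\|\nu\|_K^2\ge v_w\,\mathbb E\big|\nu\big(z\mapsto\phi(w\cdot z+b)\big)\big|^2, \tag{2}$$
where $(w,b)$ is a nondegenerate Gaussian vector.

**Lemma 12 (Nondeterminism).** *If $\phi$ has finite regularity, then $|\nu(f)|\lesssim\|\nu\|_K\|f\|_{W^{\alpha+H/2,2}}$ for all $f\in C_c^\infty(\mathbb R^H)$.*

*Proof.* We will only use that the density of $(w,b)$ is bounded below on a fixed compact set. Dilating $z$ by $1/R$ and $w$ by $R$ therefore costs a power of $R$, and we may assume $R=1$.

Let $\phi^{(k)}$ jump by $J\ne0$ at $t_0$, and put $\phi_\eta(t)=\eta^{-k}\phi(t_0+\eta t)$. For small $\eta$, we have $\phi_\eta^{(k+1)}=J\delta_0+\psi_\eta$ on $(-3,3)$, with $|\psi_\eta|\le C\eta$. Extend $\psi_\eta$ by zero.

For a unit vector $\omega$, let $\nu_\omega$ be the image of $\nu$ under $z\mapsto-\omega\cdot z$. It is supported in $[-1,1]$ and lies in $W^{-k-1,2}(\mathbb R)$. The function $u=\phi_\eta*\nu_\omega$ satisfies $u^{(k+1)}=J\nu_\omega+\psi_\eta*\nu_\omega$ on $(-2,2)$. Multiplying by a cutoff equal to one near $[-1,1]$ gives
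$$|J|\,\|\nu_\omega\|_{W^{-k-1,2}}\le C\|u\|_{L^2(-2,2)}+C\eta\|\nu_\omega\|_{W^{-k-1,2}}.$$
For $\eta$ in a fixed interval $[\eta_0/2,\eta_0]$ with $\eta_0$ small, the last term can be absorbed. Now restrict (2) to $w=\eta\omega$ and $b=t_0+\eta t$ with $|t|<2$. This yields
$$\|\nu\|_K^2\ge c\int_{|\omega|=1}\int_{\mathbb R}\frac{|\hat\nu(r\omega)|^2}{(1+r^2)^{k+1}}\,dr\,d\omega\ge c'\int_{\mathbb R^H}\frac{|\hat\nu(\xi)|^2}{(1+|\xi|^2)^{k+1+(H-1)/2}}\,d\xi .$$
Since $k+1+(H-1)/2=\alpha+H/2$, duality finishes the proof. ∎

**Lemma 13 (Comparison).** *If $\nu=\sum_{i\le N}c_i\delta_{z_i}$, then $\|\nu\|_K\lesssim|\nu|_\alpha\lesssim\|\nu\|_K$. In particular, kernel matrices at distinct points are nonsingular.*

*Proof.* Only the second inequality is new. We may assume that the points are distinct.

*Finite regularity.* Let $\|f\|_{C^\alpha}\le1$. Let $d_i$ be the minimum of $1$ and the distance from $z_i$ to the earlier points. Let $\chi$ be smooth, supported in the ball of radius $\frac12$, and equal to one near $0$. Recursively, define $g_i$ as $\chi((\cdot-z_i)/d_i)$ times the degree-$k$ Taylor polynomial at $z_i$ of the residual $f-\sum_{j<i}g_j$.

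By induction, the residual has $C^\alpha$ norm at most $C$, and its derivatives of order at most $k$ vanish at the earlier points. Its derivative of order $\beta$ at $z_i$ is therefore $O(d_i^{\alpha-|\beta|})$. So $g_i=d_i^\alpha\psi_i((\cdot-z_i)/d_i)$, where $\psi_i$ ranges over a bounded subset of $C_c^\infty$. Hence $g_i$ has norm at most $C$ in both $C^\alpha$ and $W^{\alpha+H/2,2}$. It vanishes near the earlier points, so the induction continues. Finally $\nu(f)=\nu(\sum_ig_i)$, and Lemma 12 applies.

*Smooth $\phi$.* Kergin's polynomial
$$\sum_{j=0}^{N-1}\int_{\text{$j$-simplex}}D^jf\Big(\sum_{i=1}^{j+1}t_iz_i\Big)[z-z_1,\dots,z-z_j]\,dt$$
agrees with $f$ at $z_1,\dots,z_N$ (Micchelli and Milman, 1980). With $S=\max_{|\beta|<N}|\nu(z^\beta)|$, it follows that
$$|\nu(f)|\lesssim S\,\|f\|_{C^{N-1}(\mathbb B_R)}. \tag{3}$$
It remains to show $S\lesssim\|\nu\|_K$. Since $\phi$ is not a polynomial, there is $\psi\in C_c^\infty$ with $\int\psi\,\phi^{(|\beta|)}=1$. Let $\chi_\eta$ be a mollifier of radius $\eta\le1/R$, and set
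$$f_\beta(z)=\iint(-\partial_w)^\beta\chi_\eta(w)\,\psi(b)\,\phi(w\cdot z+b)\,dw\,db .$$
Integration by parts gives $\|f_\beta-z^\beta\|_{C^{N-1}(\mathbb B_R)}\lesssim\eta$. By (2) and Cauchy–Schwarz, $|\nu(f_\beta)|\le C\eta^{-|\beta|-H/2}\|\nu\|_K$. Choose $\eta$ with $1/\eta\lesssim1$ so that (3) gives $|\nu(f_\beta-z^\beta)|\le S/2$ for every $\beta$. Then $S\lesssim\|\nu\|_K$. ∎

## Appendix B. All or nothing

We prove Theorem 2(a)–(c). First we show that, up to constants, the posterior factorizes over classes and each factor is a moment of one random variable. Log-convexity of moments then shows that splitting a class is unfavorable as soon as its marginal likelihood diverges. Throughout, $\sigma\le1$.

### B.1 Notation

The *reference model* $\mathbb P_n$ has $n$ examples, all with label $0$. Its features $z_i^1$ are IID standard Gaussian vectors, and its later components are unchanged. Define
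$$Z=\mathbb E\,e^{-\sum_i|z_i^{B+1}-y_i|^2/2\sigma^2}=(2\pi\sigma^2)^{NL/2}p_\sigma,$$
and let $Z_n$ be the same quantity in the reference model. Conditioning on the components gives
$$Z_n=\mathbb E V^n,\qquad V=\int e^{-|F_B\circ\dots\circ F_1(h)|^2/2\sigma^2}\,\mathcal N(h;0,I)\,dh. \tag{4}$$
Write $z^l=(z_i^l)_i$, and $K_l(z^l)$ for the kernel matrix. Conditioning instead on $z^B$ gives, as $\sigma\downarrow0$,
$$\sigma^{-nL}Z_n=\mathbb E_n\det\big(K_B(z^B)+\sigma^2I\big)^{-L/2}\ \uparrow\ \zeta_n:=\mathbb E_n\det K_B(z^B)^{-L/2}. \tag{5}$$
In particular $Z_n\ge c\sigma^{nL}$. We define
$$n_*=\inf\{n:\zeta_n=\infty\}.$$
Since $K_B(z,z)$ is bounded below, $\zeta_1<\infty$. By (4), $Z_n^{1/n}$ increases with $n$, so $\zeta_n=\infty$ for all $n\ge n_*$.

By Lemma 13, the features in each layer are almost surely distinct. On configurations $z=(z^1,\dots,z^{B+1})$ of $n$ points, define the measure
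$$\mu_n(dz)=\prod_{l=1}^B\det K_l(z^l)^{-H_{l+1}/2}\,dz .$$
Then $Z=C_0\int e^{-\mathcal E/2}d\mu_N$ with $C_0$ independent of $\sigma$, and $\Pi_\sigma$ is proportional to $e^{-\mathcal E/2}\mu_N$. Here
$$\mathcal E=\sum_{l=0}^B\operatorname{tr}\big((z^{l+1})^\top K_l(z^l)^{-1}z^{l+1}\big)+\sigma^{-2}\sum_i|z_i^{B+1}-y_i|^2,$$
and $K_0(z^0)$ is the kernel matrix of the inputs. In the reference model it is the identity.

Call $z$ *$R$-regular* if all $|z_i^l|\le R$ and, for each $1\le l\le B$, some map of $C^\alpha$ norm at most $R$ sends every $z_i^l$ to $z_i^{l+1}$. Such maps are $CR$-Lipschitz. Let $A_n(R)$ be the set of $R$-regular configurations of $n$ points with all $|z_i^{B+1}|\le R\sigma$.

### B.2 Reduction to one class

**Lemma 14 (Moving and gluing).** *Consider configurations of $n\le N$ points.*

*(i) If $\mathcal E\le R^2$, then $z$ is $CR^p$-regular and all $|z_i^{B+1}-y_i|\le R\sigma$. Conversely, $R$-regularity and the latter bound imply $\mathcal E\lesssim1$.*

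*(ii) Apply maps $u\mapsto s_lu+t_l$, with $1/R\le s_l\le1$ and $|t_l|\le R$, to the layers of a configuration in $\mathbb B_R$. The density of $\mu_n$ changes by a factor between $(CR^p)^{-1}$ and $CR^p$.*

*(iii) Suppose a configuration in $\mathbb B_R$ is divided into groups at mutual distance at least $1/R$ in every bottleneck. Then its density is within such a factor of the product of the densities of the groups. If each group is $R$-regular, the configuration is $CR^p$-regular.*

*Proof.* Identify $\nu=\sum_ic_i\delta_{z_i}$ with its coefficients. The norm dual to $\|\nu\|_K$ is $(y^\top K(z)^{-1}y)^{1/2}$. The norm dual to $|\nu|_\alpha$ is the least $C^\alpha$ norm of an interpolant of $y$. By Lemma 13 these agree up to a factor $CR^p$. Induction over layers gives (i).

The maps in (ii) change $|\nu|_\alpha$ by a factor of at most $R^\alpha$. By Lemma 13, the kernel matrices before and after are comparable as quadratic forms, and hence so are their determinants.

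In (iii), choose for each group $g$ a function $\chi_g$ that is one on $g$ and zero on the other groups, with $\|\chi_g\|_{C^\alpha}\lesssim1$. For $\nu=\sum_g\nu_g$, we get $|\nu|_\alpha\le\sum_g|\nu_g|_\alpha\lesssim|\nu|_\alpha$. So the kernel matrix is comparable to its block diagonal. Interpolants $f_g$ of the groups combine into the interpolant $\sum_g\chi_gf_g$. ∎

**Lemma 15 (Factorization).** *For each fixed $R\ge1$,*
$$Z_n\asymp\mu_n(A_n(R))\asymp\mathbb P_n(A_n(R)),\qquad Z\asymp\prod_cZ_{n_c}.$$
*For every $\varepsilon>0$ there are $R$ and $C$ such that the following hold for small $\sigma$. With posterior probability at least $1-\varepsilon$, the configuration is $R$-regular and different classes are $1/R$ apart in every layer. For each class $c$ and each measurable set $\Gamma$ of its bottleneck features,*
$$\Pi_\sigma(\Gamma)\le\varepsilon+C\,\mathbb P_{n_c}\big(A_{n_c}(R)\cap\Gamma\big)/Z_{n_c}. \tag{6}$$

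*Proof.* Put $J_n=\mu_n(A_n(1))$. Multiply layer $l$ by $s_l$, where $s_1=1/R$ and $s_{l+1}=s_l^\alpha/R$. This maps $A_n(R)$ into $A_n(1)$, and its Jacobian is a power of $R$. Lemma 14(ii) gives
$$J_n\le\mu_n(A_n(R))\lesssim J_n. \tag{7}$$

Number the classes. For each $c$ take a configuration in $A_{n_c}(1)$, translate its bottleneck features by $3c\,e_1$, and translate its outputs by the label of $c$. By Lemma 14, the combined configurations have $\mathcal E\le C$ and form a set of measure at least $C^{-1}\prod_cJ_{n_c}$. Thus $Z\ge C^{-1}\prod_cJ_{n_c}$.

For the converse, let $\Delta$ be the least distance between different labels. Let $\mathcal W$ be the event that all $|z_i^{B+1}-y_i|\le\Delta/4$, or the whole space if there is only one class. On $\mathcal W\cap\{\mathcal E\le R^2\}$, different classes are $\Delta/2$ apart at the output. By the Lipschitz property they are $(CR^p)^{-1}$ apart in every layer. After its label is subtracted from its outputs, each class lies in $A_{n_c}(CR^p)$. Lemma 14(iii) and (7) give
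$$\mu_N\big(\mathcal W\cap\{\mathcal E\le R^2\}\big)\lesssim\prod_cJ_{n_c}.$$
Summing over shells, for every integer $r\ge0$ we obtain
$$\int_{\mathcal W\cap\{\mathcal E\ge r^2\}}e^{-\mathcal E/2}\,d\mu_N\le C\sum_{j\ge r}(j+1)^pe^{-j^2/2}\prod_cJ_{n_c}. \tag{8}$$

Applied to the reference model, these bounds give $Z_n\asymp J_n$. In particular $\prod_cJ_{n_c}\ge C^{-1}\sigma^{NL}$. The complement of $\mathcal W$ contributes at most $e^{-\Delta^2/32\sigma^2}$ to $Z$, which is negligible. This proves $Z\asymp\prod_cZ_{n_c}$.

By (8), the event $\mathcal W\cap\{\mathcal E\le r^2\}$ has posterior probability at least $1-\varepsilon$ for a suitable $r$. On this event, repeat the factorization while keeping the constraint $\Gamma$. On $A_n(R)$, the measures $\mathbb P_n$ and $\mu_n$ are comparable by Lemma 14(i). This gives (6) and the remaining claims. ∎

### B.3 Proof of Theorem 2(a)–(c)

Two models with the same $\alpha$ and the same widths have comparable $J_n$, by Lemma 13 applied with $N\ge n$. By Lemma 15 and (5), they have the same $n_*$. Statement (c) follows from $p_\sigma\asymp\prod_c\sigma^{-n_cL}Z_{n_c}$ and (5).

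For (b), Lemma 15 gives the upper bounds and the separation of different classes. Let $n=n_c<n_*$, and let $\Gamma_\eta$ be the event that two features of $c$ are within $\eta$ in some bottleneck. Bounding the conditional density of the outputs gives
$$\mathbb P_n\big(A_n(R)\cap\Gamma_\eta\big)\le C\sigma^{nL}\,\mathbb E_n\big[1_{\Gamma_\eta}\det K_B(z^B)^{-L/2}\big].$$
The expectation does not depend on $\sigma$, and it tends to zero with $\eta$ because $\zeta_n<\infty$. Now use (6) and $Z_n\ge c\sigma^{nL}$.

For (a), let $n=n_c\ge n_*$, fix $\eta>0$, and let $\Gamma$ be the event that $c$ has diameter greater than $\eta$ in layer $B$. On $\Gamma$, the class splits into two nonempty groups at distance at least $\eta/n$ in that layer. On $A_n(R)$, the groups are then a fixed distance apart in every bottleneck. Lemmas 14(iii) and 15 give the first inequality in
$$\mathbb P_n\big(A_n(R)\cap\Gamma\big)\le C\max_{0<j<n}Z_jZ_{n-j}\le CZ_1Z_{n-1}\le CZ_n\,\frac{Z_1}{Z_n^{1/n}}.$$
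The other two follow from log-convexity of the moments (4). By (5), the last fraction tends to zero. Now use (6). ∎

## Appendix C. The threshold and the rates

We determine the order of $Z_n$. The lower bound makes the construction of Section 3.2 rigorous. For the upper bound, we reveal the examples one at a time, together with the derivatives of the components along their paths. The first example pays for flatness. Each later one pays $\sigma^\kappa$, and pays more if the components are not flat along its path. Averaging over the choice of the first example then makes these terms balance.

Put $T=\log(1/\sigma)$ and $r_l=\sigma^{a_l}$, so that $r_{l+1}=r_l^\alpha$ and $r_{B+1}=\sigma$.

### C.1 The lower bound

**Lemma 16.** *Let $\alpha$ be any finite exponent for which Lemma 10 holds, and define $\kappa$, $l_*$ and $\tau$ from it. If $l_*\le B$, then $Z_n\ge c\,\sigma^{L+\tau+(n-1)\kappa}$.*

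*Proof.* Let $E_l$ be the event that $|z_1^l|\le1$ and all $|z_i^l-z_1^l|\le r_l$. The density of $z^{l_*}$ is bounded below on bounded sets, because it is a mixture of nondegenerate Gaussian densities. Hence
$$\mathbb P_n(E_{l_*})\ge c\,r_{l_*}^{H_{l_*}(n-1)}=c\,\sigma^{(n-1)\kappa}.$$

Condition on $z^l$ in $E_l$. For a small constant $c'$, the event $E_{l+1}$ holds if each coordinate $f$ of $F_l$ satisfies the following:

- $|f(z_1^l)|\le c'$;
- $|\partial^\beta f(z_1^l)|\le c'r_l^{\alpha-|\beta|}$ for $1\le|\beta|\le k$;
- the remainder of the degree-$k$ Taylor expansion about $z_1^l$ is at most $c'r_l^\alpha$ in absolute value at each $z_i^l$.

These quantities are jointly centered Gaussian. By Lemma 10, their standard deviations are at most $C$, $C$ and $Cr_l^\alpha$ respectively. Šidák's inequality (Šidák, 1967) states that $\mathbb P(\bigcap_j\{|\xi_j|\le t_j\})\ge\prod_j\mathbb P(|\xi_j|\le t_j)$ for such variables. So the conditional probability is at least $c\sigma^{\tau_l}$.

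When $l=B$, strengthen the first condition to $|f(z_1^B)|\le c'\sigma$, at an extra cost of $\sigma^L$. Then all $|z_i^{B+1}|\le2\sigma$, and multiplying the bounds proves the lemma. ∎

### C.2 Revealing one example at a time

Assume that $\phi$ has finite regularity. We allow $l_*=B+1$, in which case $\kappa=L$ and $\tau=0$. Fix $n\ge2$ and $R$, and work under $\mathbb P=\mathbb P_n$. Unnumbered constants may depend on $n$ and $R$, but never on $\sigma$. The constants $\theta,c_1,c_2,C_1,C_2$ depend only on $\alpha$ and the widths.

Let $\mathcal T_j^l$ be the degree-$k$ Taylor polynomial of $F_l$ at $z_j^l$. Let $\mathcal F_i$ be generated by the features and Taylor polynomials of the examples $j\le i$. Let $\mathcal G_i\in\mathcal F_i$ be the event that, for all $j,j'\le i$, $1\le l\le B$ and $|\beta|\le k$,
$$|z_j^l|\le R,\qquad|z_j^{B+1}|\le R\sigma,\qquad|\partial^\beta F_l(z_j^l)|\le R',$$
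$$\big|\partial^\beta(F_l-\mathcal T_{j'}^l)(z_j^l)\big|\le R'\,|z_j^l-z_{j'}^l|^{\alpha-|\beta|}. \tag{9}$$

**Lemma 17 (Conditioning).**

*(i) For a sufficiently large constant $R'$, we have $\mathbb P(\mathcal G_n\mid z)\ge\frac12$ on $A_n(R)$.*

*(ii) The vector $(\partial^\beta F_l(h))_{|\beta|\le k}$ has a density bounded uniformly over $h\in\mathbb B_R$.*

*(iii) Condition on $\mathcal F_{i-1}$ and $z_i^1,\dots,z_i^l$, with all $z_j^l\in\mathbb B_R$ for $j\le i$. Then $z_i^{l+1}$ has density at most $Cd^{-\alpha H_{l+1}}$, where $d=\min_{j<i}|z_i^l-z_j^l|$.*

*Proof.* Given $z$, each coordinate $f$ of $F_l$ is a Gaussian process conditioned on its values at $z^l$. These values have Mahalanobis norm at most $C$ on $A_n(R)$, by Lemma 14(i). So the conditional mean and standard deviation of any $\nu(f)$ are at most $C\|\nu\|_K\le C'|\nu|_\alpha$. Taylor's theorem, Chebyshev's inequality and a union bound give (i).

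For (ii), apply Lemma 12 to monomials centered at $h$ times a cutoff. This bounds the covariance below by a multiple of the identity.

In (iii), independence of the components implies that $F_l$ is conditioned only on its Taylor polynomials at the points $z_j^l$ with $j<i$. The conditional variance of each coordinate of $z_i^{l+1}$ is therefore $\|\delta_{z_i^l}-\nu'\|_K^2$ for some functional $\nu'$ supported on those points. Let $r=\min(d,1)$, and test against $r^\alpha\chi((\cdot-z_i^l)/r)$ with $\chi$ as in Lemma 13. By Lemma 12, the variance is at least $cr^{2\alpha}\ge c'd^{2\alpha}$. ∎

We fix $R'$ as in (i). The scale above which $F_l$ looks flat at $z_i^l$ is
$$\rho_i^l=\max_{1\le|\beta|\le k}|\partial^\beta F_l(z_i^l)|^{1/(\alpha-|\beta|)}.$$
Expanding $\partial^\beta\mathcal T_j^l$ in (9) shows that, on $\mathcal G_i$ and for $j<i$,
$$\rho_i^l\le C\big(\rho_j^l+|z_i^l-z_j^l|\big). \tag{10}$$
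Put $w_i^l=a_l^{-1}\log(1/\rho_i^l)$, and define
$$P_i=\max_{l_*\le l\le B}(T-w_i^l)_+,\qquad Q_i=\max_{1\le l<l_*}(w_i^l)_+,$$
where an empty maximum is zero. Thus $P_i$ measures missing flatness from layer $l_*$ onward, and $Q_i$ measures extra flatness before it. Neither depends on the order of the examples.

**Lemma 18 (The first example).** *If $0<\theta<\min_l\tau_l$, then $\mathbb E\big[1_{\mathcal G_1}e^{-(\tau+1)P_1+\theta Q_1}\big]\le C\sigma^{L+\tau}$.*

*Proof.* The inequality $w_1^l\ge t$ confines the derivatives of $F_l$ of orders $1$ to $k$ to a set of volume $Ce^{-\tau_lt}$. Apply Lemma 17(ii) layer by layer. For any set $S$ of bottlenecks, this gives
$$\mathbb P\big(\mathcal G_1,\ w_1^l\ge t_l\text{ for all }l\in S\big)\le C\sigma^L\exp\Big(-\sum_{l\in S}\tau_lt_l\Big).$$
Hence $\mathbb P(\mathcal G_1,P_1\le p,Q_1\ge q)\le C\sigma^{L+\tau}\exp(\tau p-q\min_l\tau_l)$ for $p,q\ge0$. Sum over integers $p$ and $q$. ∎

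For an example $i\ge2$ and $1\le l\le B+1$, put
$$d_l=\min_{j<i}|z_i^l-z_j^l|,\qquad u_l=a_l^{-1}\log(1/d_l).$$
The predicted profile is $u_l^*=0$ for $l<l_*$ and $u_l^*=T$ for $l\ge l_*$. The deviation from it is $X_i=\max_l|u_l-u_l^*|$.

**Lemma 19 (Each later example).** *There is $\theta\in(0,\min_l\tau_l)$ such that, for $i\ge2$ and each fixed $\varepsilon\in(0,\theta]$,*
$$\mathbb E\big[1_{\mathcal G_i}\,e^{\theta P_i-2\varepsilon Q_i+\varepsilon X_i}\,\big|\,\mathcal F_{i-1}\big]\le C\sigma^\kappa .$$

*Proof.* All probabilities are conditional on $\mathcal F_{i-1}$. For $m\in\mathbb Z^{B+1}$, let
$$\Omega_m=\mathcal G_i\cap\{\lfloor u_l\rfloor=m_l\text{ for all }l\}.$$
Set $u_0=m_0=0$ and $\Delta_l=m_l-m_{l-1}$. On $\mathcal G_i$ we have $u_l\ge-C$ for all $l$, and $u_{B+1}\ge T-C$. We consider only those $m$ that are compatible with these bounds.

*Step 1: distances.* By Lemma 17(iii), the conditional density of $z_i^l$ is at most $Ce^{\kappa_lu_{l-1}}$. The set on which $u_l\ge m_l$ has volume at most $Ce^{-\kappa_lm_l}$. So layer $l$ contributes to $\mathbb P(\Omega_m)$ a factor of at most $\min(1,Ce^{-\kappa_l\Delta_l})$. Define the excess cost
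$$\Xi(m)=\sum_l\big[(\kappa_l-\kappa)(\Delta_l)_++\kappa(\Delta_l)_-\big]+\kappa|m_{B+1}-T|.$$
Since $\sum_l\Delta_l=m_{B+1}\ge T-C$, we have $\sum_l\kappa_l(\Delta_l)_+\ge\kappa T+\Xi(m)-C$. Therefore
$$\mathbb P(\Omega_m)\le C\prod_le^{-\kappa_l(\Delta_l)_+}\le C\sigma^\kappa e^{-\Xi(m)}. \tag{11}$$

*Step 2: flatness.* Let $M=\max_{l\le B}(u_l-w_i^l)_+$. Suppose that $\Omega_m$ holds and that $u_l-w_i^l\ge t$ for some $l\le B$, where $t$ exceeds a large constant. Put $r=e^{-a_lm_l}$. Let $j$ be the nearest earlier example in layer $l$, and let $j'$ be the nearest in layer $l+1$.

Since $\rho_i^l\ge e^{a_lt}d_l$, inequality (10) gives $\rho_j^l\ge ce^{a_lt}r$. Moreover, by (9) with $\beta=0$,
$$|z_i^l-z_j^l|\le r,\qquad\big|\mathcal T_j^l(z_i^l)-z_{j'}^{l+1}\big|\le Cr^\alpha e^{a_{l+1}(\Delta_{l+1})_-}. \tag{12}$$
The lower bound on $\rho_j^l$ implies that some coordinate of $v\mapsto\mathcal T_j^l(z_j^l+rv)-z_{j'}^{l+1}$ has a coefficient of size at least $cr^\alpha e^{a_l(\alpha-k)t}$.

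We use the following sublevel estimate (Carbery and Wright, 2001). If a real polynomial of degree at most $k$ has a coefficient of size $\Lambda$, then the subset of the unit ball where its absolute value is at most $\eta$ has volume at most $C(\eta/\Lambda)^{1/k}$.

Take the union of the sets defined by (12) over all $j'<i$ and all $j<i$ with $\rho_j^l\ge ce^{a_lt}r$. This union is $\mathcal F_{i-1}$-measurable, contains $z_i^l$, and has volume at most
$$Ce^{-\kappa_lm_l}\exp\Big(\frac{a_{l+1}(\Delta_{l+1})_--a_l(\alpha-k)t}{k}\Big).$$
In Step 1, use this set for layer $l$ and keep the factors of all other layers. Note that $e^{-\kappa_l\Delta_l}=e^{-\kappa_l(\Delta_l)_+}e^{\kappa_l(\Delta_l)_-}$, and that every negative part is at most $\Xi(m)/\kappa$. So (11) is multiplied by at most $Ce^{C_1\Xi(m)-c_1t}$, where we may take $C_1\ge1$.

Sum over $l$ and combine with (11), using $\min(1,x)\le x^{1/(2C_1)}$. After enlarging $C$ to cover small $t$, we obtain
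$$\mathbb P(\Omega_m,\ M\ge t)\le C\sigma^\kappa e^{-\Xi(m)/2-c_2t}\qquad\text{for all }t\ge0. \tag{13}$$

*Step 3: summation.* Since $\kappa_l>\kappa$ for $l>l_*$, we have $|m_l-T|\le C_2\Xi(m)$ for all $l\ge l_*$. For $l<l_*$, we have $-C\le u_l\le Q_i+M$. Thus, on $\Omega_m$,
$$P_i\le M+C_2\Xi(m),\qquad X_i-Q_i\le M+C_2\Xi(m)+C.$$
The exponent in the lemma equals $\theta P_i+2\varepsilon(X_i-Q_i)-\varepsilon X_i$. It is therefore at most $3\theta(M+C_2\Xi(m))-\varepsilon X_i+C$.

Choose $\theta<\min_l\tau_l$ with $3\theta<c_2$ and $3\theta C_2\le\frac12$. By (13), the expectation is at most
$$C\sigma^\kappa\sum_{m\in\mathbb Z^{B+1}}e^{-\varepsilon\max_l|m_l-u_l^*|},$$
and the sum is bounded uniformly in $T$. ∎

### C.3 The upper bound

Let $n_0=1+\lceil(\tau+1)/\theta\rceil$, and define
$$X=\max_{i\ne j,\ 1\le l\le B}\Big|a_l^{-1}\log\frac1{|z_i^l-z_j^l|}-u_l^*\Big|.$$

**Lemma 20.** *Suppose that $n\ge n_0$ or $l_*=B+1$. Then, with $\varepsilon=\theta/2n$ and for all $t\ge0$,*
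$$\mathbb P_n\big(A_n(R),\ X\ge t\big)\le C\sigma^{L+\tau+(n-1)\kappa}e^{-\varepsilon t}.$$

*Proof.* For each example $j$, put
$$S_j=-(\tau+1)P_j+\theta Q_j+\sum_{i\ne j}(\theta P_i-2\varepsilon Q_i).$$
For an ordering $\pi$ with first element $\pi_1$, let $X_i^\pi$ be the deviation $X_i$ computed in that order. The reference model is exchangeable, so Lemmas 18 and 19 give
$$\mathbb E\Big[1_{\mathcal G_n}\exp\Big(S_{\pi_1}+\varepsilon\sum_{i\ne\pi_1}X_i^\pi\Big)\Big]\le C\sigma^{L+\tau+(n-1)\kappa}\quad\text{for every }\pi. \tag{14}$$
On the other hand,
$$\sum_jS_j=\big((n-1)\theta-\tau-1\big)\sum_iP_i+\big(\theta-2(n-1)\varepsilon\big)\sum_iQ_i\ge0,$$
because either $n\ge n_0$ or all $P_i$ vanish. So in each realization some $j$ has $S_j\ge0$.

Let $X^*$ be the largest $X_i^\pi$ among orderings that begin with this $j$. Placing $i$ second gives $|z_i^l-z_j^l|\le e^{-a_l(u_l^*-X^*)}$. Placing $i$ last shows that its distance to every other example is at least $e^{-a_l(u_l^*+X^*)}$. By the triangle inequality, $X\le X^*+C$.

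It follows that $1_{\mathcal G_n}e^{\varepsilon X}$ is at most a constant times the sum over $\pi$ of the integrands in (14). Markov's inequality and Lemma 17(i) complete the proof. ∎

**Proof of Theorem 2(d) and Theorem 6.** Let $\alpha<\infty$. If (1) fails, then $l_*=B+1$. Lemmas 15 and 20 give $Z_n\le C\sigma^{nL}$ for every $n$, so $n_*=\infty$.

If (1) holds, Lemma 16 and (5) give $\zeta_n=\infty$ whenever $(n-1)(L-\kappa)>\tau$. This is the stated bound on $n_*$. For smooth $\phi$, the same argument applies with any half-integer $\alpha>\max(1,H_B/L)$. This proves Theorem 2(d).

Finally, suppose that $\alpha<\infty$, that (1) holds and that $n\ge n_0$. Lemmas 15, 16 and 20 give
$$Z_n\asymp\sigma^{L+\tau+(n-1)\kappa}.$$
Theorem 6(b) follows from $p_\sigma\asymp\prod_c\sigma^{-n_cL}Z_{n_c}$. Theorem 6(a) follows from Lemma 20 and (6) with $\Gamma=\{X\ge t\}$, on taking $t$ large. ∎

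## Appendix D. The critical class size for one bottleneck

**Proof of Proposition 7.** Write $H=H_1$ and $z_i=z_i^1$. On bounded sets, Lemma 10 gives $\det K_1(z_1,z_2)\le C|z_1-z_2|^2$. Hence $\zeta_2=\infty$ if $H\le L$.

Now let $\delta>0$ and $m=n-1\ge1$, and put
$$\gamma_j=m\delta+\tfrac12j(j+\delta-m),\qquad0\le j\le L.$$
We have $\gamma_j\le0$ exactly when $j>2\delta$ and $m\ge j(j+\delta)/(j-2\delta)$. It therefore suffices to show that $\zeta_n<\infty$ if and only if $\min_j\gamma_j>0$.

*Divergence.* Suppose $\gamma_j\le0$, and let $h=j+\delta$. Then $h\le H$ and $h\le m$. For a small dyadic $d$, consider the following configurations:

- $|z_1|\le1$;
- $|z_{i+1}-z_1-de_i|\le d/(10H)$ for $1\le i\le h$;
- the other $m-h$ points lie within $d$ of $z_1$ and within $d^{3/2}$ of the affine span of $z_1,\dots,z_{h+1}$.

These sets are disjoint for different $d$. Each has probability at least $c\,d^{Hh+(m-h)(h+3(H-h)/2)}$.

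The square root of $\det K_1(z)$ is the product of the successive conditional standard deviations. By Lemma 10, these are at most $C$ for $z_1$ and at most $Cd$ for the next $h$ points. For each remaining point, affine interpolation from the first $h+1$ points gives the bound $Cd^{3/2}$. So $\det K_1(z)^{1/2}\le Cd^{h+3(m-h)/2}$. Scale $d$ therefore contributes at least
$$c\,d^{\delta h+(m-h)(\delta-j/2)}=c\,d^{\gamma_j}\ge c$$
to $\zeta_n$. Hence $\zeta_n=\infty$.

*Convergence.* Suppose $\min_j\gamma_j>0$. We use the events $\mathcal G_i$ of Appendix C with $R=1$. For an $L\times H$ matrix $A$ with singular values $s_1\le\dots\le s_L$, define
$$\Lambda(A)=\sum_{d\le4\text{ dyadic}}\Lambda_d(A),\qquad\Lambda_d(A)=d^{H-3L/2}\prod_{a=1}^L\min\big(1,d^{1/2}/s_a\big).$$
Let $A^{(j)}$ be the Jacobian of $F_1$ at $z_j$.

For a new example $i$, let $j<i$ be its nearest predecessor, and let $d$ be the least dyadic number with $d\ge\max(|z_i-z_j|,\sigma^{2/3})$. On $\mathcal G_i$, inequality (9) gives $|A^{(j)}(z_i-z_j)|\le Cd^{3/2}$. Together with $|z_i-z_j|\le d$, this confines $z_i$ to a set of volume at most $Cd^{3L/2}\Lambda_d(A^{(j)})$.

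Given $z_i$, the output lies within $\sigma$ of zero with probability at most $C(\sigma/d^{3/2})^L$. This follows from Lemma 17(iii) if $|z_i-z_j|\ge\sigma^{2/3}$, and it is trivial otherwise. Therefore
$$\mathbb P(\mathcal G_i\mid\mathcal F_{i-1})\le C\sigma^L\sum_{j<i}\Lambda(A^{(j)}).$$
By exchangeability, at the cost of a factor $n$, we may require the first example to have the largest $\Lambda$. Iterating the last bound and using Lemma 17(ii), we get
$$\mathbb P(\mathcal G_n)\le C\sigma^{nL}\int_{\|A\|\le C}\Lambda(A)^m\,dA. \tag{15}$$

Under Lebesgue measure, the ordered singular values have density proportional to
$$\prod_as_a^\delta\prod_{a<b}(s_b^2-s_a^2)\le\prod_as_a^{\delta+2a-2}.$$
Integrating each $s_a$ separately gives
$$\int_{\|A\|\le C}\Lambda_d(A)^m\,dA\le C(1+|\log d|)^L\,d^{\,m(H-3L/2)+\frac12\sum_a\min(m,\,\delta+2a-1)}.$$
Since $\sum_a\min(m,\delta+2a-1)=\min_j[j(j+\delta)+m(L-j)]$, the exponent of $d$ equals $\min_j\gamma_j>0$. By Minkowski's inequality, the integral in (15) is finite. Lemmas 15 and 17(i) now give $Z_n\le C\sigma^{nL}$, so $\zeta_n<\infty$. ∎
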